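# A Capacity Theorem for the Multi-Agent Off-Switch Game

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Uncertainty about human preferences can make an AI agent willing to be switched off. How many agents can a given amount of uncertainty keep that way? We study this question in the multi-agent off-switch game with a softmax overseer of irrationality $\beta$. Suppose the agents share a Gaussian belief with an additive mean and stakes in a fixed positive range. Suppose its errors on joint outcomes have variance $\sigma^2$ and are independent or, more generally, stationary, uniformly non-degenerate and exponentially decorrelating. We prove that for large $\sigma/\beta$, oversight has a sharp capacity $C=\sigma^2/(2\beta^2)$, of which each deferring agent uses an explicit amount. Outside a window of width $O(\sqrt C)$ there are two regimes. Below capacity, deferring is strictly dominant. Above it, the deferring agents use $C\pm O(\sqrt C)$ in every pure Nash equilibrium, however large the group, and those who bypass the human are asymptotically those with the highest stakes. Heavier tails remove the limit. If the belief includes independent errors on joint outcomes whose log-density never falls faster than $1/(2\beta)$, deferring is strictly dominant for any number of agents and any interactions. This constant is sharp for symmetric log-concave errors.

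## KEYWORDS

Corrigibility, Off-switch game, Multi-agent systems, Nash equilibrium, Random energy model

## 1 INTRODUCTION

An AI agent is *corrigible* if it leaves a human able to correct it or shut it down [13]. The off-switch game of Hadfield-Menell et al. [9] explains why an agent might choose to be so. If it is unsure what the human wants, the human's decision is informative. When the human is fallible, the agent weighs this information against the cost of the human's mistakes.

Agrawal, Ebadian and Hammond [1] extended the game to several agents under one overseer. They proved that corrigibility composes when utilities are additive, and gave non-additive examples in which two individually corrigible agents both bypass the human. In their analysis, the utility of a joint action is a known function of the utilities of its parts. They left open the general $n$-agent game, and the case where joint actions carry uncertainty of their own.

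Both matter in deployment, where one person may supervise many agents and nobody knows exactly what their actions will do in combination. A designer then needs a quantitative answer: *how many* agents will defer, and *which ones*?

We answer both questions for a class of non-additive Gaussian beliefs. The human behaves like a channel of fixed capacity, and the agents fill this capacity in every pure equilibrium, starting from those with the least at stake. We also identify beliefs for which no such limit exists.

### 1.1 Related Work

We use the model and definitions of [1]. For one agent with belief $\mathcal N(\mu,\sigma^2)$, Hadfield-Menell et al. [9] gave a formula for the incentive to wait, and [1] derived the threshold $|\mu|\leqslant\sigma^2/(2\beta)$. Our Theorems 3 and 4 reuse the symmetrization in the latter proof. Dable-Heath et al. [6] study two-agent games and find numerically that the corrigible region shrinks with more actions. Garber et al. [8] study one agent under partial observability.

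The idea that oversight is a limited resource is not new. Turan [16] models a reviewer who tires, and Azevedo [2] models delegation pipelines as noisy channels. Our human has no attention budget and never tires. The capacity arises from the agents' incentives.

Mathematically, a softmax choice among independent Gaussian utilities is Derrida's random energy model [7], and our threshold lies at its freezing point. Bovier et al. [4] determined the fluctuations of its free energy. The same transition appears in coding theory [14] and importance sampling [5]. Equilibrium analysis needs something further: the constant-order change in expected utility when one more agent waits, uniformly across the transition. We obtain this, and extend it to correlated errors by Gaussian interpolation [15], in the spirit of Berman [3]. Finally, Kwa et al. [10] showed that the benefit of optimizing a noisy proxy depends on whether the utility or the noise has the heavier tail. That principle underlies the contrast between our Gaussian and exponential results.

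### 1.2 Our Contributions

Our main result (Theorem 1) locates every pure equilibrium of the $n$-agent game, outside a narrow critical window, for large $\sigma/\beta$ and the *rugged* Gaussian beliefs of Section 3. It gives the capacity, the agents who bypass the human and, for equal stakes, the second-order term in the number who wait. It rests on a limiting formula for the incentive to wait (Proposition 1). Section 4 gives an example.

Three non-asymptotic results go beyond this class. For a shared sub-Gaussian belief with additive mean and stakes in a fixed positive range, no correlation structure supports a corrigible group of more than $O(\sigma^2/\beta^2)$ agents (Theorem 2). With independent Gaussian errors and arbitrary interactions, waiting is dominant up to an exponentially small error when $n\ln 2$ is below a quarter of capacity by a fixed factor (Theorem 3). With independent errors that have sufficiently heavy exponential tails, corrigibility composes for every $n$ and all interactions (Theorem 4).

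## 2 THE MULTI-AGENT OFF-SWITCH GAME

**Model Setup.** There are agents $\mathbf A_1,\dots,\mathbf A_n$ and a human $\mathbf H$. An outcome $x\in\{0,1\}^n$ records whose actions are executed, and has utility $U_x$. Simultaneously, each agent chooses `act` (fixing $x_i=1$), `off` (fixing $x_i=0$) or `wait` (leaving $x_i$ to $\mathbf H$). A profile $s$ thus leaves a menu $M(s)$ of outcomes. The human knows $U$ and picks $x\in M(s)$ with probability proportional to $e^{U_x/\beta}$. Agent $\mathbf A_i$ has a belief about $U$, and its payoff is

$$u_i(s)=\mathbb E_i\big[V(M(s))\big],\qquad V(M)=\frac{\sum_{x\in M}U_x\,e^{U_x/\beta}}{\sum_{x\in M}e^{U_x/\beta}}.$$

In [1] the all-off outcome has utility zero. Subtracting its utility from every $U_x$ restores this convention and changes no incentive.

**Definition 1** (Corrigibility [1])**.** *An agent is **individually corrigible** if `wait` is a best response when all others choose `off`. A group is **corrigible** if all-wait is a Nash equilibrium and `wait` is a best response for every agent in every pure Nash equilibrium. It is **incorrigible** if, in some pure Nash equilibrium, some agent strictly prefers not to wait.*

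When the agents share a belief, their payoffs coincide. Among the profiles maximizing this payoff, choose one with the most waiting agents, and call it an *optimal equilibrium*. It is a pure Nash equilibrium in which every non-waiting agent strictly prefers not to wait.

**Notation.** Let $\pi(u)=1/(1+e^{-u})$. In all proofs we rescale utilities so that $\beta=1$, and write $v=\sigma^2$,

$$F(M)=\ln\sum_{x\in M}e^{U_x},\qquad \psi(u)=u\,\pi(u)=\frac{u\,e^{u/2}}{2\cosh(u/2)}.$$

By waiting, an agent doubles the human's menu. Adding the new outcomes one at a time compares this with a sequence of single-agent games.

**Lemma 1** (Menu Extension)**.** *Let $\beta=1$, and let $M_j=M_{j-1}\cup\{y_j\}$ for $j=1,\dots,r$, with $M_0\neq\emptyset$ and $y_j\notin M_{j-1}$. Put $X_j=U_{y_j}-F(M_{j-1})$. Then*

$$V(M_r)-V(M_0)\geqslant\sum_j\psi(X_j),$$

*and a human facing $M_r$ picks outside $M_0$ with probability at most $\sum_j\pi(X_j)$.*

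*Proof.* From $M_j$ the human picks $y_j$ with probability $\pi(X_j)$. So $V(M_j)-V(M_{j-1})=\pi(X_j)(U_{y_j}-V(M_{j-1}))$, which is at least $\psi(X_j)$ because $V\leqslant\max U\leqslant F$. Enlarging the menu to $M_r$ can only lower the probability of $y_j$. □

## 3 THE ANALYTICAL $n$-AGENT FRAMEWORK

We consider agents who estimate a joint outcome by adding the effects of its parts, while recognizing that each combination may hold surprises. Fix constants $\kappa\in[0,1)$ and $0<\underline z\leqslant\bar z$, and let $d(x,y)$ be the Hamming distance.

**Definition 2** (Rugged Beliefs)**.** *A belief is **rugged** if*

$$U_x=\sum_j\mu_jx_j+\sigma g_x,$$

*where the **stakes** $z_j=|\mu_j|/\beta$ lie in $[\underline z,\bar z]$, and $g$ is a centered Gaussian vector with unit variances whose covariance $K$ satisfies:*

1. *$K_{xy}$ depends only on the set of coordinates where $x$ and $y$ differ;*
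2. *$|K_{xy}|\leqslant\kappa^{d(x,y)}$ for $x\neq y$;*
3. *$K-(1-\kappa)I$ is positive semidefinite.*

Independent errors are the case $\kappa=0$. A squared-exponential Gaussian process with a fixed length scale, plus any fixed proportion of independent noise, also qualifies for some $\kappa<1$.

**Load and Capacity.** For a stake $z$, define

$$\ell(z)=z\,\pi(-z),\qquad h(z)=\ln(1+e^{-z})+\ell(z).$$

If the estimate were exact, $\beta\ell(z)$ would be the expected loss from letting the human decide on this agent, and $h(z)$ would be the entropy of that decision. The function $h$ decreases from $\ln2$ to $0$. The *load* of a set $W$ of agents and the *capacity* of the human are

$$S_W=\sum_{j\in W}h(z_j),\qquad C=\frac{\sigma^2}{2\beta^2}.$$

We measure the gap between them by

$$t_W=\frac{S_W-C}{\tau_W},\qquad \tau_W^2=2C+\sum_{j\in W}z_j^2\,\pi(z_j)\pi(-z_j).$$

**The Incentive to Wait.** If $W$ is the set of other agents who wait in $s_{-i}$, let

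$$\Delta_i(W)=\frac1\beta\Big(u_i(\texttt{wait},s_{-i})-\max\{u_i(\texttt{act},s_{-i}),\,u_i(\texttt{off},s_{-i})\}\Big).$$

By condition 1, flipping a coordinate of $x$ preserves the law of $g$. Hence the payoffs of `act` and `off` differ by exactly $\mu_i$. For the same reason, $\Delta_i(W)$ depends neither on what the non-waiting agents do nor on the signs of the $\mu_j$. The equilibrium waiting sets below are therefore unchanged if agents disagree about these signs.

## 4 EXAMPLE: TWO MARKETING TEAMS

We scale up the advertising example of [1]. One manager, with $\beta=1$, oversees two teams of $k$ agents each. The first team runs minor campaigns with $\mu_j=0.48$, and the second runs major campaigns with $\mu_j=2$. The shared belief is rugged with $\sigma^2=1.5k$, so $C=0.75k$. For large $k$, Theorem 1 gives the following.

| Teams present | Total load | Agents who wait in equilibrium |
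|---|---|---|
| Minor only | $0.665k$ | All |
| Major only | $0.365k$ | All |
| Both | $1.030k$ | All minor agents and about 23% of major agents |

Each team is corrigible as a group when the other is off. Together they exceed capacity. In every pure equilibrium, about 77% of the major campaigns are then launched without approval, while the manager is still consulted on every minor one.

## 5 MAIN RESULTS: HOW MANY AGENTS STAY CORRIGIBLE?

### 5.1 Rugged Beliefs: The Exact Capacity

Informally, a softmax human maximizes utility plus a perception error with an exponential tail. On a small menu, the winning outcome stands out mainly through its true utility, so a larger menu helps. On a very large menu, the exponential tail overtakes the Gaussian one, and further options only produce larger perception errors. An additional agent then gains nothing by waiting, but still pays for the human's mistakes.

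The next result describes the passage between these regimes. With $\varphi$ and $\Phi$ the standard normal density and distribution function, let

$$\lambda(t)=\frac{\varphi(t)}{\Phi(t)}\left(t+\frac{\varphi(t)}{\Phi(t)}\right),\qquad\lambda(\infty)=0.$$

This function decreases strictly from $1$ to $0$ [12].

**Proposition 1** (Limiting Incentive to Wait)**.** *Take any sequence of rugged beliefs, sets $W$ and agents $i\notin W$ along which $C\to\infty$, $z_i\to z$ and $t_W\to t\in[-\infty,\infty]$. If $t=-\infty$, then $\liminf\Delta_i(W)>0$. Otherwise,*

$$\Delta_i(W)\longrightarrow\lambda(t)\,h(z)-\ell(z).$$

The proof is in Appendix A.2. In the limit, the other agents matter only through the single number $\lambda(t)$.

**Theorem 1** (Capacity of Oversight)**.** *There is a constant $B$, depending only on $\kappa,\underline z,\bar z$, such that the following hold for all sufficiently large $C$, every $n$, and every shared rugged belief.*

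1. *Every agent is individually corrigible. If $S_{[n]}\leqslant C-B\sqrt C$, then `wait` is strictly dominant for every agent, so the group is corrigible.*
2. *If $S_{[n]}\geqslant C+B\sqrt C$, the group is incorrigible, and the waiting set $W$ of every pure Nash equilibrium satisfies*
$$|S_W-C|\leqslant B\sqrt C.$$
3. *In case 2, $z_i\leqslant z_j+o(1)$ for all $i\in W$ and $j\notin W$.*
4. *In case 2, if all stakes equal $z$, then*
$$|W|\,h(z)=C+\left(\lambda^{-1}\!\Big(\frac{\ell(z)}{h(z)}\Big)+o(1)\right)\sqrt{C\Big(2+\frac{z^2\pi(z)\pi(-z)}{h(z)}\Big)}.$$

*The $o(1)$ terms vanish as $C\to\infty$, uniformly over $n$, beliefs and equilibria.*

*Proof.* There is a $B_0$ such that, for large $C$, we have $\Delta_i(W)>0$ when $t_W\leqslant-B_0$ and $\Delta_i(W)<0$ when $t_W\geqslant B_0$. Otherwise a sequence of counterexamples with $C\to\infty$ and $|t_W|\to\infty$ would have a subsequence contradicting Proposition 1.

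Since $\tau_W^2=2C+O(S_W)$ and $S_W=C+t_W\tau_W$, the bound $t_W\leqslant B_0$ forces $\tau_W=O(\sqrt C)$. So for some $B_1$,

$$\Delta_i(W)>0\ \text{ if }S_W\leqslant C-B_1\sqrt C,\qquad \Delta_i(W)<0\ \text{ if }S_W\geqslant C+B_1\sqrt C.$$

Take $B=B_1+1$. Part 1 follows, with $W=\emptyset$ giving individual corrigibility.

For part 2, every $i\in W$ has $\Delta_i(W\setminus\{i\})\geqslant0$. Hence $S_W<C+B_1\sqrt C+\ln2<C+B\sqrt C$, and some agent $j$ does not wait. Then $\Delta_j(W)\leqslant0$, which gives $S_W>C-B\sqrt C$. This applies to an optimal equilibrium in particular, so the group is incorrigible.

For parts 3 and 4, take any sequence of such equilibria with $C\to\infty$, and agents $i\in W$, $j\notin W$. By part 2, $t_W$ is bounded and $t_{W\setminus\{i\}}-t_W\to0$. Along any subsequence with $(t_W,z_i,z_j)\to(t,z,z')$, Proposition 1 gives

$$\frac{\ell(z)}{h(z)}\leqslant\lambda(t)\leqslant\frac{\ell(z')}{h(z')}.$$

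Now $h(z)/\ell(z)=1+(1+e^z)\ln(1+e^{-z})/z$ is strictly decreasing, because $(1+1/r)\ln(1+r)$ increases in $r=e^{-z}$. So $z\leqslant z'$, which proves part 3. For equal stakes, the display gives $\lambda(t)=\ell(z)/h(z)$. Part 4 follows from $S_W=C+t_W\tau_W$ and $|W|\sim C/h(z)$. □

### 5.2 Other Correlations and Interactions: Bounds on Capacity

Could a designer escape the limit by correlating the errors differently? The next result shows that, for stakes in a fixed range, this gains at most a constant factor.

**Theorem 2** (Converse for Arbitrary Correlations)**.** *Suppose the agents share a belief $U_x=\sum_j\mu_jx_j+\xi_x$ with $\mathbb Ee^{a\xi_x}\leqslant e^{a^2\sigma^2/2}$ for all real $a$ and all $x$. The errors may be arbitrarily dependent. With $z_j=|\mu_j|/\beta$, the waiting set $W$ of an optimal equilibrium satisfies*

$$\sum_{j\in W}\ln\frac{1+e^{-z_j}}{1+e^{-2z_j}}\leqslant4C.$$

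*In particular, the group is incorrigible if the same sum over all agents exceeds $4C$.*

*Proof.* Let $M$ be the menu, $m_x=\mathbb EU_x$ and $m^*=\max_Mm_x$. The agents could jointly fix any outcome, so $m^*\leqslant\mathbb EV(M)$. Jensen's inequality gives $V(M)\leqslant\ln\sum_Me^{2U_x}-\ln\sum_Me^{U_x}$. Applying it again to each term,

$$m^*\leqslant 2v+\ln\sum_Me^{2m_x}-\ln\sum_Me^{m_x}=4C+m^*-\sum_{j\in W}\ln\frac{1+e^{-z_j}}{1+e^{-2z_j}}.\qquad\square$$

This agrees with additive composition [1], where each new agent brings its own variance and $\sigma^2$ grows with $n$.

In the other direction, nearly a quarter of the capacity remains available whatever the agents believe about their interactions. The next statement concerns one agent's belief only, so the agents may disagree arbitrarily. It is proved in Appendix A.1.

**Theorem 3** (Composition for Arbitrary Interactions)**.** *For each $\varepsilon\in(0,1)$ there is a $c_\varepsilon>0$ with the following property. Suppose $\mathbf A_i$ believes that $U=m+\sigma g$, where $\sigma\geqslant\beta$, $m$ is any integrable random vector, and the $g_x$ are i.i.d. standard Gaussians independent of $m$. If $n\ln2\leqslant(1-\varepsilon)C/4$, then for all $s_{-i}$ and $s_i\in\{\texttt{act},\texttt{off}\}$,*

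$$u_i(\texttt{wait},s_{-i})-u_i(s_i,s_{-i})\geqslant\beta\big(c_\varepsilon P-e^{-\varepsilon C/8}\big).$$

*Here $P$ is the probability, under $\mathbf A_i$'s belief, that the human decides against $s_i$ when $\mathbf A_i$ waits.*

Thus the agent strictly prefers waiting unless it can predict the human's verdict with exponentially small error probability.

### 5.3 Exponential Tails: When Capacity Is Unlimited

Theorem 2 leaves open the option of changing the tails of the belief. Doing so removes the limit entirely.

**Theorem 4** (Unlimited Composition)**.** *Suppose $\mathbf A_i$ believes that $U=m+\xi$, where $m$ is any integrable random vector, and the $\xi_x$ are i.i.d., integrable, independent of $m$, and have density $p$.*

1. *If $e^{u/(2\beta)}p(u)$ is nondecreasing in $u$, then `wait` is strictly dominant for $\mathbf A_i$, for every $n$ and every $m$.*
2. *If $p$ is symmetric and log-concave and this condition fails, then $\mathbf A_i$ strictly prefers `act` for $n=1$ and some deterministic $m$.*

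*Proof.* **Part 1.** Apply Lemma 1, with $M_0$ the menu after `act` or `off` and $M_r$ the menu after `wait`. Given everything except $\xi_{y_j}$, we have $X_j=\xi_{y_j}-b$ for a constant $b$, and

$$\mathbb E\,\psi(\xi_{y_j}-b)=\int\frac{u}{2\cosh(u/2)}\cdot e^{u/2}p(u+b)\,du.$$

The first factor is odd and is positive for $u>0$. The second is nondecreasing, and it is not constant since $p$ is a probability density. So the integral is strictly positive.

**Part 2.** Some chord of $\ln p$ has slope below $-1/2$. By concavity and symmetry, $\mathbb Ee^{a|\xi_x|}<\infty$ for some $a\in(1/2,1)$. So $D=\xi_0-\xi_1$ has a symmetric log-concave density $q$ with $\mathbb Ee^{aD}<\infty$. For $m=(0,\mu)$, the gain of `wait` over `act` is $\mathbb E\psi(D-\mu)$. If $D$ is bounded, this is negative for large $\mu$.

Otherwise $e^{au}q(u)$ is positive, log-concave and integrable, so it is nonincreasing on some $[u_0,\infty)$. For $\mu>u_0$, we have $\psi(u)q(\mu+u)\leqslant\psi(u)e^{-au}q(\mu)$ when $u\geqslant u_0-\mu$, and $\psi(u)<0$ for smaller $u$. Therefore

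$$\frac{\mathbb E\psi(D-\mu)}{q(\mu)}\leqslant\int_{u_0-\mu}^\infty\frac{u\,e^{(1/2-a)u}}{2\cosh(u/2)}\,du.$$

Since $1/2<a<1$, the right side has a finite negative limit as $\mu\to\infty$. □

**Corollary 1.** *For i.i.d. symmetric log-concave errors on joint outcomes, a single agent is corrigible for every mean if and only if groups of every size are corrigible for all mean utilities, however non-additive and however much the agents disagree about them.*

For example, Laplace errors of scale $2\beta$ have variance $8\beta^2$ and keep any number of agents corrigible. With Gaussian errors of the same variance and a shared additive mean with unit stakes, Theorem 2 shows that every group of at least 86 agents is incorrigible.

## 6 DISCUSSION

**Testing Groups.** Under rugged beliefs, every agent and every team comfortably below capacity passes a corrigibility test, yet their union can fail it. Adding low-stakes agents can also remove high-stakes ones from oversight. The agents who bypass the human expect this to help, so the danger arises when their estimates are wrong.

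**Designing Beliefs.** With Gaussian errors, under the assumptions of Theorem 2 and with stakes in a fixed range, the variance must grow linearly with the size of the group. Theorem 4 offers an alternative that needs no payments, communication or change of protocol. It does require independent residual doubt about each joint outcome, and preserving that doubt as agents learn is a separate problem.

**Scope.** The exact capacity is proved for additive means, exponentially decaying correlations, large $\sigma/\beta$ and pure equilibria. Slowly decaying correlations, such as those generated by random pairwise interactions, fall under Theorem 2 but not Theorem 1, and we do not know their exact capacity. All of our results assume a single softmax overseer who chooses from the joint menu.

## A OMITTED PROOFS

### A.1 Proof of Theorem 3

Let $a=\frac12\sqrt{1-\varepsilon/2}$ and $\delta=\frac12-a$. We claim that for some $c_\varepsilon\in(0,1]$, every $X\sim\mathcal N(-b,v)$ with $v\geqslant1$ satisfies

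$$\mathbb E\psi(X)\geqslant c_\varepsilon\,\mathbb E\pi(X)-2e^{-a^2v/2}.\tag{1}$$

**Case 1: $b\leqslant av$.** Put $\omega(u)=e^{-u^2/(2v)}/\cosh(u/2)$. The ratio $\mathbb E\psi(X)/\mathbb E\pi(X)$ is the mean of the density proportional to $e^{(1/2-b/v)u}\omega(u)$. This mean increases with $1/2-b/v\geqslant\delta$, so it is at least

$$\frac{\int_0^\infty u\sinh(\delta u)\,\omega(u)\,du}{\int_0^\infty\cosh(\delta u)\,\omega(u)\,du}.$$

The numerator is at least its value at $v=1$. The denominator is at most its value at $v=\infty$, which is finite because $\delta<1/2$. This defines $c_\varepsilon$.

**Case 2: $b>av$.** For $u<0$ we have $\psi(u)-c_\varepsilon\pi(u)\geqslant-(|u|+1)e^u\geqslant-2e^{au}$, and the final bound is clear for $u\geqslant0$. Also $\mathbb Ee^{aX}=e^{-ab+a^2v/2}\leqslant e^{-a^2v/2}$. This proves (1).

Apply (1) to each $X_j$ in Lemma 1, conditioning on everything except $g_{y_j}$. There are at most $2^{n-1}$ terms, so the gain from waiting is at least $c_\varepsilon P-2^ne^{-a^2v/2}$. Finally, $a^2v/2=(1-\varepsilon/2)C/4$, so the error term is at most $e^{-\varepsilon C/8}$. □

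### A.2 Proof of Proposition 1

We may assume $\mu_j=z_j$ and pass to subsequences. Write $N=|W|$, $\tau=\tau_W$ and $\Delta=\Delta_i(W)$, and recall that $v=2C\to\infty$. Constants $c>0$ and those in $O(\cdot)$ depend only on $\kappa,\underline z,\bar z,t$, and may change between lines.

**Step 1: Few waiting agents.** Suppose $N\leqslant(1-\kappa)v/20$, which forces $t=-\infty$. By condition 3, $U$ has an independent i.i.d. Gaussian component of variance $(1-\kappa)v$. So Theorem 3, with $\varepsilon=1/2$, applies to the game among $W\cup\{i\}$ for large $v$.

Let $M_0$ and $M_1$ be the menus after $\mathbf A_i$ chooses `off` and `act`. By condition 1, $F(M_0)-F(M_1)+z_i$ has a symmetric law. Hence $P=\mathbb E\pi(F(M_0)-F(M_1))\geqslant\frac12\pi(-\bar z)$, and $\liminf\Delta>0$.

From now on $N>(1-\kappa)v/20$, so $v=O(N)$ and $\tau^2\asymp N$. We call a quantity *negligible* if it is $O(e^{-N^c})$.

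**Step 2: Exponential tilting.** Up to a constant, the utilities on $M_0=\{0,1\}^W$ are $U_x=m_x+\sigma g_x$, where $m_x=\sum_{j\in W}z_jx_j$. Define

$$\Gamma(a)=\ln\sum_x\mathbb Ee^{aU_x}=\sum_{j\in W}\ln(1+e^{az_j})+\frac{a^2v}2,$$

$$\chi(a)=\Gamma(a)-a\Gamma'(a)=\sum_{j\in W}h(az_j)-\frac{a^2v}2.$$

Then $v\leqslant\Gamma''=O(N)$ everywhere and $\Gamma''(1)=\tau^2$. The function $\chi$ decreases on $[0,1]$, with $\chi(0)>0$ and $\chi(1)=t_W\tau$.

If $t>-\infty$, set $a=1$. If $t=-\infty$, let $a\in(0,1)$ be the root of $\chi$. Put $y_0=\Gamma(a)/a$. We record three facts.

- If $t<\infty$, then $Nh(\bar z)\leqslant S_W\leqslant v/2+O(\tau)$, so $N\asymp v$.
- If $t=-\infty$, then $a^2v/2\geqslant Nh(\bar z)$, so $a\geqslant c$. Also $|t_W|\tau=\chi(a)-\chi(1)=O((1-a)v)$, so $(1-a)\sigma\to\infty$.
- In all cases $y_0=O(N)$ and $y_0-\max_xm_x\geqslant\sum_{j\in W}\ln(1+e^{-z_j})\geqslant cN$.

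Let $\varphi_\sigma$ be the density of $\mathcal N(0,v)$. Completing the square gives

$$\nu(u):=\sum_x\varphi_\sigma(u-m_x)=e^{a(y_0-u)}f(u).$$

Here $f$ is the density of $T=m_X+av+\sigma Z$, where $X_j\sim\mathrm{Bernoulli}(\pi(az_j))$ and $Z\sim\mathcal N(0,1)$ are independent. Thus $f\leqslant1/\sigma$ and $\operatorname{Var}T=\Gamma''(a)$. The mean $\mathbb ET=\Gamma'(a)$ equals $y_0$ if $t=-\infty$, and $y_0-t_W\tau$ otherwise.

The standardized $T$ converges to $\mathcal N(0,1)$ by the central limit theorem. If $t<\infty$, the densities converge as well:

$$\sup_s\Big|\sqrt{\Gamma''(a)}\,f\big(\mathbb ET+s\sqrt{\Gamma''(a)}\big)-\varphi(s)\Big|\to0.\tag{2}$$

Indeed, the rescaled density is the expectation of a Gaussian kernel of variance $v/\Gamma''(a)\geqslant c$, evaluated at $s-(m_X-\mathbb Em_X)/\sqrt{\Gamma''(a)}$. These kernels are uniformly bounded and Lipschitz, so the central limit theorem for $m_X$ applies uniformly in $s$.

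**Step 3: Reduction to a regression function.** Assume $K=I$ in Steps 3–5. Let the $\gamma_x$ be i.i.d. with the Gumbel distribution function $G(s)=e^{-e^{-s}}$. A softmax choice has the law of $\arg\max_x(U_x+\gamma_x)$ [11]. Moreover, given $U$, the maximum $R$ over $M_0$ is distributed as $F(M_0)$ plus a Gumbel variable.

Let $Y$ be the utility of the maximizer, let $(R',Y')$ be an independent copy of $(R,Y)$, and put $D=R'-R$. Representing the `act` half of the menu by $(R+z_i,Y+z_i)$ and the `off` half by $(R',Y')$, we get

$$\Delta=\mathbb E\big[(Y'-Y-z_i)\,\mathbf 1\{D>z_i\}\big].$$

Let $J=[y_0-N^{1/4},\,y_0+N^{1/4}]$ and

$$\Lambda(y)=\sum_x\Pr[U_x+\gamma_x>y]=e^{a(y_0-y)}\,\mathbb E\big[e^{a(y-T)}(1-G(y-T))\big].\tag{3}$$

Then $\Pr[R>y]\leqslant\Lambda(y)$ and $\Pr[R\leqslant y]\leqslant e^{-\Lambda(y)}$. The expectation in (3) is at most $1$, since $1-G(s)\leqslant\min\{1,e^{-s}\}$. For $y\in J$, it is at least $c/\sigma$ if $t=-\infty$, by (2). If $t>-\infty$, it is at least $\frac12\Pr[T\leqslant y]\geqslant c$. Hence $\Pr[R\notin J]$ is negligible.

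The joint density of $(Y,R)$ at $(u,y)$ is

$$\sum_x\varphi_\sigma(u-m_x)\,G'(y-u)\,\frac{\Pr[R\leqslant y]}{\Pr[U_x+\gamma_x\leqslant y]}.$$

For $y\in J$, every denominator is $1-O(e^{-cN})$, because $y-m_x\geqslant cN$ and $v=O(N)$. So $\mathbb E[Y\mid R=y]$ differs by at most $O(e^{-cN})\,\mathbb E[\,|Y|\mid R=y]$ from

$$\rho(y):=\frac{\int u\,\nu(u)\,G'(y-u)\,du}{\int\nu(u)\,G'(y-u)\,du}.$$

Since $\mathbb EY^2\leqslant\mathbb E\max_xU_x^2=O(N^2)$, Cauchy–Schwarz lets us discard the event that $R$ or $R'$ leaves $J$. Thus

$$\Delta=\mathbb E\big[(\rho(R')-\rho(R)-z_i)\,\mathbf 1\{D>z_i;\ R,R'\in J\}\big]+o(1).\tag{4}$$

It remains to find the slope of $\rho$ on $J$.

**Step 4: The case $t=-\infty$.** Write $\rho(y)=y-\mathbb E_y\gamma$, where under $\mathbb E_y$ the variable $\gamma$ has density proportional to $\nu(y-\gamma)G'(\gamma)$. Differentiating,

$$\rho'(y)=1-\operatorname{Cov}_y\big(\gamma,\,(\ln\nu)'(y-\gamma)\big).$$

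The function $\nu(u)e^{u^2/(2v)}$ is a positive sum of exponentials, hence log-convex. So $(\ln\nu)'(y-\gamma)-\gamma/v$ is nonincreasing in $\gamma$, and the covariance is at most $\operatorname{Var}_y(\gamma)/v$.

The density of $\gamma$ is also proportional to $f(y-\gamma)e^{-(1-a)\gamma}G(\gamma)$. We have $f\leqslant1/\sigma$, and (2) gives $f(y-\gamma)\geqslant c/\sigma$ for $y\in J$ and $0\leqslant\gamma\leqslant\sigma$. As $(1-a)\sigma\to\infty$,

$$\mathbb E_y\gamma^2\leqslant\frac{O\big((1-a)^{-3}\big)}{\int_0^\sigma e^{-(1-a)\gamma}\,d\gamma}=O\big((1-a)^{-2}\big)=o(v).$$

Therefore $\rho'\geqslant1-\eta$ on $J$, with $0\leqslant\eta\to0$. For $R,R'\in J$, the integrand in (4) is then at least $(1-\eta)\mathbf 1\{D>z_i+1\}-\eta z_i$. The variable $D$ is a standard logistic variable plus an independent symmetric one, so $\Pr[D>z_i+1]\geqslant\frac12\pi(-\bar z-1)$. Hence $\liminf\Delta>0$.

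**Step 5: The case $t>-\infty$.** Now $a=1$. Using $G'(s)=e^{-s}G(s)$,

$$\rho(y)=\frac{\mathbb E[T\,G(y-T)]}{\mathbb E\,G(y-T)},\qquad \rho'(y)=\frac{\int(y-s-\rho(y))\,f(y-s)\,G'(s)\,ds}{\mathbb E\,G(y-T)}.\tag{5}$$

Uniformly for $y\in J$ we have $(y-\mathbb ET)/\tau\to t$. Since $\tau\to\infty$, the central limit theorem and the uniform integrability of $(T-\mathbb ET)/\tau$ give, uniformly on $J$,

$$\mathbb E\,G(y-T)\to\Phi(t),\qquad\frac{\rho(y)-\mathbb ET}{\tau}\to-\frac{\varphi(t)}{\Phi(t)}.$$

We claim that $\rho'\to\lambda(t)$ uniformly on $J$.

If $t$ is finite, then for fixed $s$ we have $(y-s-\rho(y))/\tau\to t+\varphi(t)/\Phi(t)$. By (2), $\tau f$ is bounded and $\tau f(y-s)\to\varphi(t)$. Dominated convergence in (5) proves the claim.

If $t=\infty$, we use a tail bound. Every exponential tilt of $f$ is again a mixture of Gaussians of variance $v$, so

$$f(u)\leqslant\sigma^{-1}\exp\big(-\theta(u-\mathbb ET)+O(\theta^2\tau^2)\big).$$

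Take $\theta=c\,t_W/\tau$ with $c$ small. Then $\theta\leqslant1/2$, because $t_W=O(\tau)$, and so $\int e^{\theta s}G'(s)\,ds=O(1)$. It follows that $\int f(y-s)G'(s)\,ds=O(e^{-ct_W^2}/\sigma)$ on $J$. Since $|y-\rho(y)|=O(t_W\tau)$, the numerator of $\rho'$ is

$$O(1/\sigma)+O\big((\tau/\sigma)\,t_W\,e^{-ct_W^2}\big).$$

Finally, $\tau^2=O(S_W)=O(v+t_W\tau)$ gives $\tau=O(\sigma+t_W)$. So the numerator tends to zero, proving the claim.

For fixed $s$, (3) gives $\Lambda(y_0+s)\to\Phi(t)e^{-s}$, because $e^r(1-G(r))$ is bounded and tends to $0$ and $1$ at $-\infty$ and $+\infty$. Each summand of $\Lambda$ is $O(e^{-cN})$, so

$$\Pr[R\leqslant y_0+s]\to\exp\big(-\Phi(t)e^{-s}\big).$$

Thus $D$ converges in law to a standard logistic variable $L$. On $J$ we have $ce^{-s}\leqslant\Lambda(y_0+s)\leqslant e^{-s}$, so $D\,\mathbf 1\{R,R'\in J\}$ is uniformly integrable. By (4),

$$\Delta\to\lambda(t)\,\mathbb E[L\,\mathbf 1\{L>z\}]-z\Pr[L>z]=\lambda(t)h(z)-\ell(z).$$

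**Step 6: Correlated errors.** We show that replacing $I$ by $K$ changes $\mathbb EV(M)$ by $o(1)$, both for $M=M_0$ and for $M=M_0\cup M_1$. This suffices, since $\Delta=\mathbb EV(M_0\cup M_1)-\mathbb EV(M_0)-z_i$.

Let $\mathbb E_\theta$ refer to the covariance $(1-\theta)I+\theta K$ for $g$. For smooth $\Psi$ whose first two derivatives grow at most polynomially, the Gaussian interpolation formula [15] states that

$$\frac d{d\theta}\mathbb E_\theta\Psi(U)=\frac v2\sum_{x\neq y}K_{xy}\,\mathbb E_\theta\,\partial_x\partial_y\Psi(U).$$

Write $F=F(M)$, $V=V(M)$ and $w_x=e^{U_x-F}$. For $x\neq y$,

$$\partial_x\partial_yF=-w_xw_y,\qquad\partial_x\partial_yV=-w_xw_y(2+U_x+U_y-2V).$$

Let $Q=\sum_{x\neq y}\kappa^{d(x,y)}w_xw_y\in[0,1]$. Using $\mathbb E_\theta\max_xU_x^2=O(N^2)$ and Cauchy–Schwarz,

$$\Big|\frac d{d\theta}\mathbb E_\theta F\Big|+\Big|\frac d{d\theta}\mathbb E_\theta V\Big|=O(N^2)\sqrt{\mathbb E_\theta Q}.\tag{6}$$

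We claim that $\mathbb E_\theta Q$ is negligible, uniformly over those $\theta$ for which

$$\mathbb E_\theta F\geqslant y_0-N^{2/3}.\tag{7}$$

The variable $F$ is a $\sigma$-Lipschitz function of a standard Gaussian vector, so Gaussian concentration gives $\Pr[F\leqslant\mathbb E_\theta F-r]\leqslant e^{-r^2/(2v)}$. We may therefore restrict to the event $F\geqslant y_0-2N^{2/3}$.

Pairs with $d(x,y)>\sqrt N$ contribute at most $\kappa^{\sqrt N}$ to $Q$. Each $x$ belongs to only $e^{o(N)}$ of the remaining pairs. For $0<\alpha\leqslant2$ and $x\neq y$, we have $w_xw_y\leqslant e^{\alpha(U_x+U_y)/2-\alpha F}$ and

$$\mathbb E_\theta\, e^{\alpha(U_x+U_y)/2}\leqslant\tfrac12\big(e^{\alpha m_x}+e^{\alpha m_y}\big)\,e^{\alpha^2v(1+\kappa)/4}.$$

Including $M_1$ in the menu changes $\Gamma(\alpha)$ by only $O(1)$. So for either menu, the expected contribution of the remaining pairs on our event is at most

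$$\exp\Big(\Gamma(\alpha)-\alpha y_0-\tfrac14\alpha^2v(1-\kappa)+o(N)\Big).$$

Take $\alpha=a+\delta$. By Taylor's theorem,

$$\Gamma(\alpha)-\alpha y_0=-\delta\chi(a)/a+O(\delta^2N)\leqslant-\delta h(\bar z)N+\delta v/2+O(\delta^2N).$$

For a small constant $\delta>0$, we have $\delta v/2\leqslant\frac14\alpha^2v(1-\kappa)$, and the whole exponent is at most $-cN$. This proves the claim.

At $\theta=0$, Step 3 and $\mathbb ER^2=O(N^2)$ give

$$\mathbb E_0F\geqslant\mathbb ER-O(1)\geqslant y_0-N^{1/4}-O(1).$$

Let $[0,\theta^*]$ be the largest initial subinterval of $[0,1]$ on which (7) holds. By (6) and the claim, $\mathbb E_\theta F$ changes by $o(1)$ on it. So (7) is strict at $\theta^*$, and continuity forces $\theta^*=1$. Integrating (6) now gives $\mathbb E_1V-\mathbb E_0V=o(1)$. □
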